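\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algth}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{A restarted subgradient method for quasiconvex equilibrium problems with a local dual solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a star-subgradient algorithm for equilibrium problems in a separable Hilbert space whose bifunction is upper semicontinuous and is quasiconvex in the second variable. The whole sequence converges in norm to an exact solution under one local condition of Minty type, which replaces the pseudomonotonicity and paramonotonicity assumed by Yen and Muu. If this condition is deleted, no algorithm based on evaluations of the bifunction converges to a solution of every problem, even for continuous monotone bifunctions on a square. A nonsmooth generalized variational inequality illustrates the results.
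\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H\neq\{0\}$. Let $f:H\times H\to\R\cup\{+\infty\}$ be finite on $C\times C$, with $f(x,x)=0$ for $x\in C$. We study the equilibrium problem
$$
\textnormal{Find } x^*\in C \textnormal{ such that } f(x^*,y)\geq 0\quad\forall y\in C, \eqno (EP)
$$
and write $S$ for its solution set. A point $z\in C$ is a \emph{dual} (or Minty) solution if $f(x,z)\leq0$ for all $x\in C$. It is a \emph{local dual solution} if this holds for all $x\in C$ near $z$. Optimization problems, variational inequalities and Nash games can all be written as (EP) \cite{BO}. Fan's existence theorem \cite{Fan72} only needs $f(x,\cdot)$ to be quasiconvex, while most algorithms need it to be convex.

For quasiconvex problems in $\R^n$, Yen and Muu \cite{YM} introduced the iteration
\begin{equation}\label{old}
x^{k+1}=P_C(x^k-\alpha_kg^k),\qquad \alpha_k>0,\quad \sum\alpha_k=\infty,\quad\sum\alpha_k^2<\infty,
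\end{equation}
where $g^k$ is a unit star-subgradient of $f(x^k,\cdot)$ at $x^k$. Their Theorem 3.7 assumes that $f$ is upper semicontinuous, pseudomonotone and paramonotone, and that $S\ne\emptyset$. It gives convergence to a solution when only finitely many iterates lie in $S$, and $d(x^k,S)\to0$ otherwise. Related projection methods appear in \cite{ARB,YMp}, and proximal methods for strongly quasiconvex pseudomonotone problems in \cite{DP,IL}.

The closest result without monotonicity that we know is \cite[Theorem 1]{YMe}, also in $\R^n$. There $f$ is continuous, $f(x,\cdot)$ is semistrictly quasiconvex, a dual solution exists, and an auxiliary sequence is assumed bounded. Each iteration solves a possibly nonconvex program globally. The conclusion is that a subsequence tends to a quasi-solution, which need not solve (EP); convergence to a solution is proved under strong quasiconvexity. A dual solution on all of $C$ is also the basic hypothesis of Konnov's combined relaxation methods \cite{Ko}, of the method in \cite{BM} for point-to-set variational inequalities, and of the Hilbert space methods in \cite{DHF,SVN} for convex $f(x,\cdot)$. A strongly convergent proximal-type method without monotonicity or weak continuity is announced in \cite{RM}.

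In this paper we restart the steps (\ref{old}) from points obtained by projection, and improve the theorem of \cite{YM} as follows.
\begin{itemize}
\item Pseudomonotonicity and paramonotonicity are replaced by a condition near a single unknown point. The whole sequence converges to an exact solution, in norm and without weak continuity (Theorem \ref{main}). The condition holds under the hypotheses of \cite{YM} and under those of \cite{YMe}. For semistrictly quasiconvex problems a local dual solution is enough. The algorithm uses signs of $f$ and star-subgradients in the second variable.
\item Under the hypotheses of \cite{YM} with $S$ bounded, norm convergence is obtained from exactly the information about $f$ that (\ref{old}) uses (Theorem \ref{second}). Iteration (\ref{old}) can diverge in this case, and boundedness of $S$ cannot be removed.
\item The local condition cannot simply be deleted. It is remarked in \cite{YMe} that no algorithm is known for Fan's general setting. We prove that in this setting no evaluation-based algorithm, deterministic or randomized, always converges to a solution (Theorem \ref{imp}).
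\end{itemize}

Several ingredients are borrowed. The outer step is the shrinking projection of Takahashi, Takeuchi and Kubota \cite{TTK}, used for nonmonotone equilibria in \cite{SVN}. Obtaining a separating half-space from an inner procedure is the principle of \cite{Ko}. Lemma \ref{ball} and the test below come from Kiwiel's analysis \cite{Ki}, and local dual solutions from the existence theory in \cite{AH,BP}. What connects them here is Lemma \ref{run}: one run of subgradient steps yields a cut if it travels far, and an approximate equilibrium inequality if it does not.

\section{Star-subgradients of quasiconvex functions}

We write $B(a,R)$ for the closed ball, with $B(a,\infty)=H$, and $P_D$ for the projection onto a nonempty closed convex set $D$.

\begin{defn}
A function $\varphi:H\to\R\cup\{+\infty\}$ is \emph{quasiconvex} if all the sets $\{y:\varphi(y)<\alpha\}$ are convex. Such a function is \emph{semistrictly quasiconvex on $C$} if, for $w,z\in C$,
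$$\varphi(w)<\varphi(z)\ \Rightarrow\ \varphi((1-\lambda)z+\lambda w)<\varphi(z)\quad\forall\lambda\in(0,1).$$
\end{defn}

The star-subdifferential \cite{GP,PZ} at a point $x$ with $\varphi(x)<\infty$ is the cone
$$\partial^*\varphi(x):=\{g\in H:\ \langle g,y-x\rangle\leq0\ \textnormal{ whenever }\varphi(y)<\varphi(x)\}.$$
It contains the cone defined by the strict inequality $\langle g,y-x\rangle<0$, so every direction allowed in \cite{YM} is allowed here. The next two facts are standard, see \cite{Ki}.

\begin{lem}\label{exist}
If $\varphi$ is quasiconvex, finite at $x$ and upper semicontinuous on an open neighbourhood $U$ of $x$, then $\partial^*\varphi(x)$ contains a unit vector.
\end{lem}
\begin{proof}
The set $L=\{y:\varphi(y)<\varphi(x)\}$ is convex and $x\notin L$. If $L=\emptyset$, any unit vector will do. If $L\ne\emptyset$ and $x\notin\cl L$, normalize $x-P_{\cl L}(x)$. If $x\in\cl L$, then $L$ meets $U$, so it has an interior point and can be separated from $x$.
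\end{proof}

\begin{lem}\label{ball}
If $g\in\partial^*\varphi(x)$, $\|g\|=1$ and $\langle g,x-u\rangle<\rho$, then $\varphi(u+\rho g)\geq\varphi(x)$.
\end{lem}
\begin{proof}
We have $\langle g,u+\rho g-x\rangle>0$, so the definition of $\partial^*\varphi(x)$ excludes $\varphi(u+\rho g)<\varphi(x)$.
\end{proof}

\section{The restarted algorithm and its convergence}

For $x,w\in C$, put $L_f(x):=\{y\in H:f(x,y)<0\}$, and let $\partial_2^*f(x,w)$ be the star-subdifferential of $f(x,\cdot)$ at $w$.

\medskip
\noindent\textbf{Assumptions}
\begin{enumerate}
\item[(A1)] $f(x,\cdot)$ is quasiconvex for each $x\in C$, and $f$ is upper semicontinuous in the norm topology on an open neighbourhood of $C\times C$.
\item[(A2)] There are $z\in C$ and $\delta\in(0,\infty]$ such that
$$z\in\cl L_f(x)\qquad\forall x\in(C\setminus S)\cap B(z,\delta).$$
\end{enumerate}
Assumption (A1) is the first assumption of \cite{YM}. The remaining assumptions of that paper are:
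\begin{enumerate}
\item[(P)] $S\neq\emptyset$; $f(x,y)\geq0$ implies $f(y,x)\leq0$ for $x,y\in C$ (pseudomonotonicity); and $x\in S$, $y\in C$, $f(x,y)=f(y,x)=0$ imply $y\in S$ (paramonotonicity).
\end{enumerate}

\begin{prop}\label{cases}
Under (A1), each of the following conditions implies (A2).
\begin{itemize}
\item[(a)] Condition (P) holds. In this case one can take $\delta=\infty$, the set $S$ is closed and convex, and
\begin{equation}\label{strict}
f(x,z)<0\qquad\forall z\in S,\ x\in C\setminus S.
\end{equation}
\item[(b)] Each $f(x,\cdot)$, $x\in C$, is semistrictly quasiconvex on $C$, and there is a local dual solution. If it is a dual solution, one can take $\delta=\infty$.
\item[(c)] $C$ is bounded, each $f(x,\cdot)$, $x\in C$, is semistrictly quasiconvex and lower semicontinuous on $C$, and $f$ is quasimonotone: $f(x,y)>0$ implies $f(y,x)\leq0$ for $x,y\in C$.
\end{itemize}
\end{prop}
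\begin{proof}
(a) Let $z\in S$ and $x\in C\setminus S$. Since $f(z,x)\geq0$, we have $f(x,z)\leq0$. If $f(x,z)=0$, then $f(z,x)\le0$, so both values vanish and $x\in S$, a contradiction. This proves (\ref{strict}) and (A2). The set $S$ is closed by upper semicontinuity. If a convex combination $x$ of solutions were not a solution, (\ref{strict}) and quasiconvexity would give $f(x,x)<0$. So $S$ is convex.

(b) Suppose that $f(\cdot,z)\leq0$ on $C\cap B(z,\delta)$, and let $x\notin S$ belong to this set. If $f(x,z)<0$, then $z\in L_f(x)$. If $f(x,z)=0$, choose $w\in C$ with $f(x,w)<0$. The open segment from $z$ to $w$ lies in $L_f(x)$, so $z\in\cl L_f(x)$.

(c) We verify (b) by the argument of \cite{AH,BP}. The sets $K(x)=\{y\in C:f(x,y)\leq0\}$ are closed, convex and bounded, hence weakly compact. If $\operatorname{conv}\{x_1,\dots,x_m\}\subset\bigcup_iK(x_i)$ for every finite subset of $C$, the Fan--KKM lemma \cite{Fan61} gives a point of $\bigcap_{x\in C}K(x)$, that is, a dual solution. Otherwise some $z\in\operatorname{conv}\{x_1,\dots,x_m\}$ has $f(x_i,z)>0$ for all $i$. For $x\in C$ near $z$ we then have $f(x_i,x)>0$, and so $f(x,x_i)\leq0$, for all $i$. Quasiconvexity gives $f(x,z)\leq0$.
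\end{proof}

The algorithm works through a list of balls $B(a_j,R_j)$, $j\geq1$, with $a_j\in C$ and $0<R_j<\infty$. We require that
\begin{equation}\label{list}
\|z-a_j\|\leq R_j\leq\delta/3\quad\textnormal{for at least one } j.
\end{equation}
This can be arranged without knowing $z$. If $\delta=\infty$, fix $a\in C$ and take $a_j=a$, $R_j=2^j$. If $C$ is separable, list all pairs $(a,2^m)$ with $a$ in a countable dense subset of $C$ and $m\in\mathbb Z$. The second list works for every $z$ and every $\delta$.

A star-subgradient taken at a solution may point in a misleading direction. The following procedure prevents such a direction from being used.

\medskip
\noindent\textbf{Test of a point $y\in C$.} Choose any $w^1\in C$. For $l=1,2,\dots$: if $f(y,w^l)<0$, end the test. Otherwise take a unit vector $h^l\in\partial_2^*f(y,w^l)$ and set $w^{l+1}=P_C(w^l-h^l/l)$.

\begin{algth}[The restarted subgradient method]\label{alg}
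Fix $\tau>0$ and set $j=1$.

\noindent\textbf{Step 0:} Set $a=a_j$, $R=R_j$, $C_1=C\cap B(a,R)$, and go to Step 1.

\noindent\textbf{Step $k$ ($k\geq1$):} If $C_k=\emptyset$, increase $j$ by one and return to Step 0. Otherwise set
$$y^{k,0}=x^k=P_{C_k}(a).$$
For $i=0,\dots,k-1$, as long as $y^{k,i}\in B(a,2R)$: test $y^{k,i}$, take a unit vector $g^{k,i}\in\partial_2^*f(y^{k,i},y^{k,i})$, and compute
\begin{equation}\label{step}
y^{k,i+1}=P_C\Big(y^{k,i}-\frac{\tau}{k}\,g^{k,i}\Big).
\end{equation}
Let $m_k\leq k$ be the number of these moves. Among $y^{k,0},\dots,y^{k,m_k}$ choose a point $y^k=y^{k,i_k}$ farthest from $x^k$. Put $r_k=\|y^k-x^k\|$ and
\begin{equation}\label{cut}
C_{k+1}=\Big\{v\in C_k:\ \|y^k-v\|^2\leq\|x^k-v\|^2+\frac{\tau^2}{k}\Big\}.
\end{equation}
Go to Step $k+1$.
\end{algth}

The required unit vectors exist by Lemma \ref{exist}. We call $y^{k,i}$, $0\le i<m_k$, the \emph{trial points}. Every evaluation of $f$ or of a star-subgradient has the current trial point as its first argument. The \emph{output} $p^t$ is the trial point of the $t$-th evaluation. Thus $\{p^t\}$ is an infinite sequence that lists the trial points in order, with repetitions during the tests.

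We refer to Algorithm \ref{alg} as \textbf{(RS1)}. A second version, \textbf{(RS2)}, makes no tests, uses one centre $a\in C$ with $R=\infty$, and replaces $P_C$ by $P_{C_k}$ in (\ref{step}). To treat both at once, put $D_k=C$ in (RS1) and $D_k=C_k$ in (RS2).

\begin{rem}
The inequality in (\ref{cut}) is affine in $v$, so $C_k$ is the intersection of $C_1$ with at most $k-1$ half-spaces. Detecting whether this convex set is empty and projecting onto it are additional costs compared with (\ref{old}). In (RS1) they occur once per Step $k$. No nonconvex subproblem is solved. When $\delta<\infty$, the search through the list is exhaustive, and we claim no efficiency for it.
\end{rem}

In the next three statements only (A1) is assumed.

\begin{lem}\label{test}
The test of $y$ ends if and only if $y\notin S$.
\end{lem}
\begin{proof}
If it ends, then $y\notin S$, because $w^l\in C$. Conversely, let $y\notin S$. By (A1) there are $u\in C$ and $\rho>0$ with $f(y,\cdot)<0$ on $B(u,\rho)$. Suppose that the test does not end. Then $f(y,u+\rho h^l)<0\leq f(y,w^l)$, and Lemma \ref{ball} gives $\langle h^l,w^l-u\rangle\geq\rho$. Hence
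$$\|w^{l+1}-u\|^2\leq\|w^l-u\|^2-\frac{2\rho}{l}+\frac1{l^2}\qquad\forall l.$$
Summing over $l$ gives a contradiction.
\end{proof}

\begin{lem}\label{run}
Suppose that Step $k$ has been completed.
\begin{itemize}
\item[(a)] If $u\in C_k$ and $\langle g^{k,i},y^{k,i}-u\rangle\geq0$ for all $i<i_k$, then $u\in C_{k+1}$.
\item[(b)] If $m_k=k$ and $u\in D_k$, then there is $i<k$ such that
$$f\big(y^{k,i},\,u+\rho_k(u)g^{k,i}\big)\geq0,\qquad\textnormal{where }\ \rho_k(u):=\frac{r_k\|x^k-u\|}{\tau}+\frac{\tau}{k}.$$
\end{itemize}
\end{lem}
\begin{proof}
The projection is nonexpansive, so for $u\in D_k$ and $i<m_k$,
\begin{equation}\label{basic}
\|y^{k,i+1}-u\|^2\leq\|y^{k,i}-u\|^2-\frac{2\tau}{k}\langle g^{k,i},y^{k,i}-u\rangle+\frac{\tau^2}{k^2}.
\end{equation}
Since $C_k\subset D_k$ and $i_k\le k$, summing over $i<i_k$ proves (a).

For (b), note that $\|y^{k,k}-x^k\|\leq r_k$ implies
$$\|y^{k,k}-u\|^2\geq\|x^k-u\|^2-2r_k\|x^k-u\|.$$
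Summing (\ref{basic}) over $i<k$ therefore gives
$$\frac1k\sum_{i=0}^{k-1}\langle g^{k,i},y^{k,i}-u\rangle\leq\frac{r_k\|x^k-u\|}{\tau}+\frac{\tau}{2k}<\rho_k(u).$$
One of the inner products is thus less than $\rho_k(u)$. Apply Lemma \ref{ball} to the corresponding function $f(y^{k,i},\cdot)$, which vanishes at $y^{k,i}$.
\end{proof}

\begin{prop}\label{limit}
Suppose that, for one fixed ball, Step $k$ is completed for every $k$ and $\bigcap_kC_k\neq\emptyset$. Then $\{p^t\}$ converges in norm to a point $\bar x\in C$, and
$$f(\bar x,u)\geq0\qquad\forall u\in\bigcap_kD_k.$$
\end{prop}
\begin{proof}
For $l\geq k$ we have $x^l\in C_k$. Since $x^k=P_{C_k}(a)$, it follows that
\begin{equation}\label{cauchy}
\|x^l-x^k\|^2\leq\|x^l-a\|^2-\|x^k-a\|^2.
\end{equation}
So $\|x^k-a\|$ is nondecreasing. It is bounded by the distance from $a$ to $\bigcap_kC_k$, and hence converges. By (\ref{cauchy}), $\{x^k\}$ is a Cauchy sequence. Let $\bar x\in C$ be its limit.

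Since $x^{k+1}\in C_{k+1}$, we have $\|y^k-x^{k+1}\|\leq\|x^k-x^{k+1}\|+\tau/\sqrt k$. Therefore
\begin{equation}\label{radius}
r_k\leq2\|x^{k+1}-x^k\|+\frac{\tau}{\sqrt k},
\end{equation}
and $r_k\to0$. All points $y^{k,i}$ lie in $B(x^k,r_k)$, and each step makes finitely many evaluations. Thus $p^t\to\bar x$.

For large $k$ we have $r_k\leq R$, so no $y^{k,i}$ leaves $B(a,2R)$ and $m_k=k$. Fix $u\in\bigcap_kD_k$. Then $\rho_k(u)\to0$, and Lemma \ref{run}(b) provides pairs converging in norm to $(\bar x,u)$ at which $f$ is nonnegative. Upper semicontinuity gives $f(\bar x,u)\geq0$.
\end{proof}

We come to the main result.

\begin{thm}\label{main}
Assume (A1) and (A2), and let the list of balls satisfy (\ref{list}). Then, for every choice of the star-subgradients, the sequence $\{p^t\}$ generated by (RS1) converges in norm to a solution of (EP).
\end{thm}
\begin{proof}
If some test does not end, then $\{p^t\}$ is eventually equal to the tested point, which is a solution by Lemma \ref{test}. Suppose from now on that every test ends. Then no trial point belongs to $S$.

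\textbf{Step 1: only finitely many balls are used.} Let $j$ satisfy (\ref{list}), and suppose that the algorithm reaches this ball. Then $z\in C_1$, and the trial points for this ball lie in
$$B(a_j,2R_j)\subset B(z,3R_j)\subset B(z,\delta).$$
By (A2), $z\in\cl L_f(y^{k,i})$ for each of them. The inequality $\langle g^{k,i},y^{k,i}-v\rangle\geq0$ holds for $v\in L_f(y^{k,i})$ and passes to the closure, so
\begin{equation}\label{valid}
\langle g^{k,i},y^{k,i}-z\rangle\geq0.
\end{equation}
By Lemma \ref{run}(a) and induction, $z\in C_k$ for all $k$. Hence the algorithm never goes beyond the $j$-th ball.

\textbf{Step 2: convergence.} Consider the last ball used, which may precede the $j$-th. Its sets $C_k$ are nonempty, nested, closed, convex and bounded. By weak compactness they have a common point. Since $D_k=C$, Proposition \ref{limit} shows that $\{p^t\}$ converges in norm to a point of $S$.
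\end{proof}

Under (P), misleading directions can be tolerated instead of avoided. A cut may then remove solutions, but it never removes all of them. The proof uses the last visit to $S$, as does the proof of \cite[Theorem 3.7(a)]{YM}.

\begin{thm}\label{second}
Assume (A1) and (P), and let $S$ be bounded. Then (RS2) is well defined and, for every choice of the star-subgradients, $\{p^t\}$ converges in norm to a solution of (EP).
\end{thm}
\begin{proof}
By (\ref{strict}),
\begin{equation}\label{sep}
\langle g^{k,i},y^{k,i}-u\rangle\geq0\qquad\textnormal{whenever } u\in S,\ y^{k,i}\notin S.
\end{equation}
We show by induction that $S\cap C_k\neq\emptyset$. This holds for $C_1=C$. Let $u\in S\cap C_k$. If $y^{k,i}\notin S$ for all $i<i_k$, then $u\in C_{k+1}$ by Lemma \ref{run}(a).

Otherwise let $l<i_k$ be the largest index for which $w:=y^{k,l}\in S$. In (RS2) all trial points of Step $k$ lie in $C_k$, so $w\in C_k$. Apply (\ref{basic}) with $w$ in place of $u$. The inner product is zero for $i=l$, and is nonnegative for $l<i<i_k$ by (\ref{sep}). Summing over $l\le i<i_k$, we get $\|y^k-w\|^2\leq\tau^2/k$. Hence $w\in S\cap C_{k+1}$, which completes the induction.

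The sets $S\cap C_k$ are nested, and they are weakly compact because $S$ is closed, convex and bounded. So they have a common point $z$. By Proposition \ref{limit}, $p^t\to\bar x$ with $f(\bar x,z)\geq0$. By (\ref{strict}), $\bar x\in S$.
\end{proof}

\begin{rem}\label{rems}
(i) In Theorem \ref{main}, the tests and (A2) serve only to ensure (\ref{valid}). Suppose that, for some $z\in C$ and $\delta$ satisfying (\ref{list}), the chosen subgradients satisfy (\ref{valid}) at all trial points in $B(z,\delta)$. Then the same proof applies to (RS1) with the tests omitted.

(ii) If $\dim H<\infty$, Theorem \ref{main} only needs $f$ to be upper semicontinuous on $C\times C$ and $f(x,\cdot)$ to be quasiconvex on $C$. Indeed, leaving aside the case of a single point, replace $H$ by the affine hull of $C$ and put $f(x,y)=+\infty$ for $y\notin C$; (A2) is understood for this extension. Unit star-subgradients exist by finite-dimensional separation. In Lemma \ref{test} one can choose $u\in\operatorname{int}C$. The proof of Proposition \ref{limit} gives $f(\bar x,\cdot)\geq0$ on $\operatorname{int}C$, and hence on $C$ by upper semicontinuity. Proposition \ref{cases} uses only values on $C\times C$. In particular, the hypotheses of \cite[Theorem 1]{YMe} yield convergence of the whole sequence to an exact solution.

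(iii) When $\delta=\infty$ there is also an error bound. Let $\operatorname{diam}C\leq\Delta$, take $R_1=\tau=\Delta$, and suppose that for some $M,\nu>0$,
$$f(x',y')-f(x,y)\leq M(\|x'-x\|+\|y'-y\|)^\nu\qquad\forall x,x',y\in C,\ y'\in H.$$
The first ball is never left, and $m_k=k$. After $N$ completed steps of (RS1), choose $k\in(N/2,N]$ with the smallest $r_k$. By (\ref{cauchy}), $\sum_{l\leq N}\|x^{l+1}-x^l\|^2\leq\Delta^2$, so (\ref{radius}) gives $r_k\leq3\Delta\sqrt{2/N}$. Lemma \ref{run}(b) then yields
$$\inf_{u\in C}f(x^k,u)\geq-M\Big(2r_k+\frac{\Delta}{k}\Big)^\nu\geq-M\Big(\frac{10\Delta}{\sqrt N}\Big)^\nu.$$
These steps use $N(N+1)/2$ star-subgradients, not counting the tests.
\end{rem}

\section{Limits of convergence}

We first show that Theorem \ref{second} fails for the original iteration, and that it needs $S$ to be bounded. Let $J$ be the rotation of $\R^2$ through a right angle.

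\begin{exa}
Let $C=B(0,1)\subset\R^2$ and $f(x,y)=\min\{0,\langle Jx,y\rangle+2\}$. Since $f=0$ on $C\times C$, we have $S=C$, and (A1) and (P) hold. If $\|x\|=1$, the only unit vector in $\partial_2^*f(x,x)$ is $Jx$. Started on the unit circle, iteration (\ref{old}) therefore turns through the angle $\arctan\alpha_k$ at its $k$-th step. These angles tend to zero and have infinite sum. So every point of the circle is a cluster point.
\end{exa}

\begin{exa}
Let $C=\R$ and $f_c(x,y)=\max\{c-y,0\}-\max\{c-x,0\}$, where $c\in\R$. Then (A1) and (P) hold, and $S=[c,\infty)$. The vector $g=-1$ belongs to $\partial_2^*f_c(x,x)$ for all $x$ and $c$. A deterministic method that receives only these subgradients produces the same sequence for every $c$. That sequence cannot converge to a point of $[c,\infty)$ for every $c$.
\end{exa}

We now turn to (A2). Let $C=[-1,1]^2$. For a continuous map $F:\R^2\to\R^2$ put
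$$f_F(x,y)=\min\{0,\langle F(x),y-x\rangle\}.$$
This bifunction is continuous and satisfies (A1). It is monotone, that is, $f_F(x,y)+f_F(y,x)\leq0$, and hence pseudomonotone. Its solutions are those of the variational inequality for $F$ on $C$, so $S\neq\emptyset$. Among the hypotheses of \cite{YM}, only paramonotonicity may fail.

By an \emph{evaluation-based algorithm} we mean a rule that, in round $t$, chooses a query $q^t\in\R^2$ and an output $p^t\in\R^2$. Both are measurable functions of a random seed $\xi$ and of $F(q^1),\dots,F(q^{t-1})$. The vector $F(q)$ determines the entire function $f_F(q,\cdot)$. So the model allows function values, star-subgradients, and the exact solution of any subproblem in the second variable.

Boult and Sikorski \cite{BS} obtained a related negative result on approximating zeros of planar maps from finitely many evaluations. The next theorem concerns the limit of an infinite run.

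\begin{thm}\label{imp}
For every evaluation-based algorithm there is a continuous $F$ such that $\{p^t\}$ converges to a solution of (EP) for $f_F$ with probability less than $3/4$. In particular, every deterministic algorithm fails on some such problem.
\end{thm}
\begin{proof}
Suppose that the probability is at least $3/4$ for every continuous $F$.

\textbf{Step 1: a random family of maps.} Let $\omega=(\omega_0,\omega_1,\dots)$ be independent fair bits, independent of $\xi$. Put $I_0=[-1,1]$. Divide $I_n$ into five equal closed intervals, and let $I_{n+1}$ be the second or the fourth according to $\omega_n$. Let $\theta$ be the common point of all the $I_n$. Different $\omega$ give different $\theta$, so the law of $\theta$ has no atoms.

Define a continuous function $\kappa:\R\to[0,\infty]$ as follows. It is $0$ outside $I_0$, equals $n$ at both endpoints of $I_n$, is affine between each endpoint of $I_n$ and the corresponding endpoint of $I_{n+1}$, and has $\kappa(\theta)=\infty$. For a continuous function $\phi:[0,\infty]\to\R$ put
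$$F_\phi(x_1,x_2)=\Big(\phi(\kappa(x_2)),\ \operatorname{sign}(x_2-\theta)\,2^{-\kappa(x_2)}\Big).$$
This map is continuous. Taking $y=(x_1,\theta)$ shows that every solution has $x_2=\theta$. If $\phi(\infty)\neq0$, the only solution is therefore $(-\operatorname{sign}\phi(\infty),\theta)$.

From now on probabilities refer to the pair $(\xi,\omega)$. For each fixed $\phi$, the algorithm converges to a solution for $F_\phi$ with probability at least $3/4$.

\textbf{Step 2: for fixed $\phi$, almost surely $\kappa(q_2^t)<\infty$ for all $t$.} Fix a point $q$. If $q_2\in I_n\setminus I_{n+1}$, then $F_\phi(q)$ is determined by $\omega_0,\dots,\omega_n$. If $q_2\notin I_0$, it does not depend on $\omega$, and if $q_2=\theta$, it equals $(\phi(\infty),0)$. Thus a given query has only countably many possible answers as $\omega$ varies. By induction on $t$, for fixed $\xi$ only countably many queries can ever be made. Since $\theta$ has no atoms, almost surely none of them has second coordinate $\theta$. Fubini's theorem gives the claim.

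\textbf{Step 3: a diagonal construction.} Put $c_j=(-1)^{j+1}2^{-j}$, $n_0=T_0=0$ and $\phi_1\equiv c_1$. Suppose that $\phi_j$ is continuous and equals $c_j$ on $[n_{j-1}+1,\infty]$. The solution for $F_{\phi_j}$ has first coordinate $(-1)^j$. By Fatou's lemma there is $T_j>T_{j-1}$ such that, in the run on $F_{\phi_j}$, we have $(-1)^jp_1^{T_j}>1/2$ with probability greater than $0.7$. By Step 2 there is $n_j>n_{j-1}+1$ such that, in the same run, the event
$$E_j=\Big\{(-1)^jp_1^{T_j}>\tfrac12\ \textnormal{ and }\ \kappa(q_2^t)\leq n_j\ \ \forall t\leq T_j\Big\}$$
still has probability greater than $0.7$. Let $\phi_{j+1}$ equal $\phi_j$ on $[0,n_j]$, equal $c_{j+1}$ on $[n_j+1,\infty]$, and be affine in between.

\textbf{Step 4: the limit map.} Let $\phi$ equal $\phi_j$ on $[0,n_j]$ for every $j$, and put $\phi(\infty)=0$. Since $|\phi|\leq2^{-j}$ on $[n_j,\infty]$, this function is continuous. On $E_j$, the runs on $F_\phi$ and $F_{\phi_j}$ receive the same answers, and so coincide, up to round $T_j$. Hence on $E_j\cap E_{j+1}$ the run on $F_\phi$ satisfies
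$$|p_1^{T_j}-p_1^{T_{j+1}}|>1.$$
Each event $E_j\cap E_{j+1}$ has probability greater than $0.4$. So infinitely many of them occur with probability at least $0.4$. The run on $F_\phi$ therefore converges with probability at most $0.6$, contrary to Step 1.
\end{proof}

\begin{rem}
Every point of $C$ is a dual solution for $f_F$. The same proof also applies to $\langle F(x),y-x\rangle$, which is affine, and so semistrictly quasiconvex, in $y$. Thus neither of the two hypotheses in Proposition \ref{cases}(b) is sufficient alone, whichever evaluation-based algorithm is used. The theorem does not exclude methods whose cluster points are solutions, or methods for maps with a prescribed modulus of continuity.
\end{rem}

\section{A nonsmooth generalized variational inequality}

Consider the problem
$$
\textnormal{Find } x^*\in C\textnormal{ such that }\langle F(x^*),\psi(y)-\psi(x^*)\rangle\geq0\quad\forall y\in C, \eqno (GVI)
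$$
where $F:H\to\R^m$ is continuous and $\psi=A/b$. Here $b$ is a continuous affine function that is positive on $C$, and the components $A_i$ of $A:H\to\R^m$ are continuous and convex. We require $F_i\geq0$ on $C$ whenever $A_i$ is not affine. The affine fractional model of \cite[Section 4]{YM} is a special case.

When $b(x)>0$ and $b(y)>0$, put
$$e_x(y)=\langle F(x),A(y)-b(y)\psi(x)\rangle,\qquad f(x,y)=\frac{e_x(y)}{b(y)},$$
and let $f=+\infty$ elsewhere. Then (GVI) is (EP). For $x\in C$ the formula for $e_x$ defines a continuous convex function on $H$ with $e_x(x)=0$. The set $\{f(x,\cdot)<\alpha\}=\{b>0,\ e_x-\alpha b<0\}$ is convex, and $f$ is continuous near $C\times C$. So (A1) holds.

At a trial point $x$, take an ordinary subgradient $g\in\partial e_x(x)$, as in \cite{Ki}. If $g=0$, then $x$ solves (GVI) and we stop. Otherwise
$$f(x,v)\leq0\ \Rightarrow\ \langle g,v-x\rangle\leq e_x(v)\leq0.$$
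Hence $g/\|g\|$ is a star-subgradient, and it satisfies (\ref{valid}) whenever $f(x,z)\leq0$. By Remark \ref{rems}(i), if $C$ is separable and a local dual solution exists, then (RS1) with the second list of balls and no tests either stops at a solution or converges in norm to one. No monotonicity condition on the data is needed.

We report no numerical experiments, but close with an instance that can be checked by hand. Let $C=B(0,2)\subset\R^2$, $\psi(y)=y$ and
$$F(x)=Jx-\max\{\|x\|-1,0\}\,x.$$
For $x\neq0$ the vector $F(x)$ has a nonzero component orthogonal to $x$, so $S=\{0\}$. For $\|x\|=2$ and any $z$ we have $f(x,z)+f(-x,z)=8$. Thus there is no dual solution, and the results that require one do not apply. Since $\langle F(x),x\rangle\leq0$, the norms of the iterates (\ref{old}) never decrease, so (\ref{old}) fails from every $x^0\neq0$. On the other hand $f(x,0)=0$ on $B(0,1)$. Hence $0$ is a local dual solution, and (RS1) converges to it.

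\begin{thebibliography}{99}

\bibitem{ARB} Q. H. Ansari, M. S. Raju, F. Babu, Gradient projection method for quasiconvex equilibrium problems, Carpathian J. Math. 41 (2025) 1--12.

\bibitem{AH} D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004) 445--450.

\bibitem{BP} M. Bianchi, R. Pini, Coercivity conditions for equilibrium problems, J. Optim. Theory Appl. 124 (2005) 79--92.

\bibitem{BO} E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123--145.

\bibitem{BS} T. Boult, K. Sikorski, Can we approximate zeros of functions with nonzero topological degree?, J. Complexity 4 (1988) 317--329.

\bibitem{BM} R. S. Burachik, R. D\'iaz Mill\'an, A projection algorithm for non-monotone variational inequalities, arXiv:1609.09569.

\bibitem{DHF} L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

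\bibitem{DP} L. M. Despr\'es, N. Pischke, On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces, arXiv:2606.27563.

\bibitem{RM} B. Djafari Rouhani, V. Mohebbi, New method for approximating solutions of non-monotone equilibrium problems, talk abstract, UTEP/NMSU workshop, 2026.

\bibitem{Fan61} K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305--310.

\bibitem{Fan72} K. Fan, A minimax inequality and applications, in: O. Shisha (Ed.), Inequalities III, Academic Press, 1972, 103--113.

\bibitem{GP} H. J. Greenberg, W. P. Pierskalla, Quasi-conjugate functions and surrogate duality, Cahiers Centre \'Etudes Recherche Op\'er. 15 (1973) 437--448.

\bibitem{IL} A. Iusem, F. Lara, Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems, J. Optim. Theory Appl. 193 (2022) 443--461.

\bibitem{Ki} K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, Math. Program. 90 (2001) 1--25.

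\bibitem{Ko} I. V. Konnov, Combined Relaxation Methods for Variational Inequalities, Springer, 2001.

\bibitem{PZ} J.-P. Penot, C. Z\u{a}linescu, Elements of quasiconvex subdifferential calculus, J. Convex Anal. 7 (2000) 243--269.

\bibitem{SVN} J. J. Strodiot, P. T. Vuong, T. T. V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, J. Global Optim. 64 (2016) 159--178.

\bibitem{TTK} W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276--286.

\bibitem{YM} L. H. Yen, L. D. Muu, A subgradient method for equilibrium problems involving quasiconvex bifunctions, arXiv:1911.00181; Oper. Res. Lett. 48 (2020) 579--583. Theorem numbers refer to the arXiv version.

\bibitem{YMp} L. H. Yen, L. D. Muu, A parallel subgradient projection algorithm for quasiconvex equilibrium problems under the intersection of convex sets, arXiv:2010.00186.

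\bibitem{YMe} L. H. Yen, L. D. Muu, An extragradient algorithm for quasiconvex equilibrium problems without monotonicity, arXiv:2112.03483.

\end{thebibliography}

\end{document}
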